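# A Short Proof of the Axiomatic Characterizations of the Hamming and Jaccard Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent manuscript characterizes the Hamming and Jaccard distances between binary vectors by two sets of seven axioms that differ in a single axiom. We give a short, self-contained proof of both characterizations. We encode a pair of vectors as a subinterval of $[0,1]$ and derive both theorems from one lemma: a normalized subadditive function of intervals that is at least halved by each of the two halving maps of $[0,1]$ must be the length. The lemma is proved by taking a maximum over a finite set. We also determine what the Jaccard axioms imply for two all-zero vectors, where the defining formula reads $0/0$.

## 1 Introduction

Clustering, recommendation, and the analysis of approval elections all require comparing binary vectors, and the usual choices are the Hamming and Jaccard distances. The manuscript [1] explains the difference between them axiomatically. Both satisfy *Anonymity*, *Scaling*, *Independent Symmetry*, *Convergence*, *Triangle Inequality*, and *Normalization*. Adding *Zero-One Symmetry* singles out the Hamming distance [1, Theorem 3.8], while adding *Add Zero* singles out the Jaccard distance [1, Theorem 4.2].

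The proof outlined in [1] imposes the Hamming axioms one at a time, with a separate lemma classifying the measures that remain at each stage. It aims to write the measure as a function of the Hamming distance and then to show that this function is linear. A second such chain treats the Jaccard distance.

We replace both chains by a counting observation and one lemma about intervals. The lemma has four hypotheses, each of which follows from the axioms in a line or two (see Table 1). Its proof examines an interval on which the measure exceeds the claimed value by the most. It uses no induction, limits, or number theory. For the Hamming distance, we skip altogether the step of showing that the measure depends only on the fraction of disagreements. That step is more delicate than it looks, as the four invariance axioms do not imply it (Example 5.1).

Table 1: The axioms behind the hypotheses of Lemma 3.10. Anonymity, Scaling, and Independent Symmetry are used to pass from vectors to intervals.

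| | (D1) | (D2) | (D3) | (D4) |
|---|---|---|---|---|
| Hamming | Normalization | Triangle Inequality | Convergence | Convergence, Zero-One Symmetry |
| Jaccard (after applying Add Zero) | Normalization | Triangle Inequality | Convergence | Convergence |

All proofs are given in full, and none relies on a cited result.

## 2 Preliminaries

We write $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$, and use $\triangle$ for the symmetric difference of sets.

### 2.1 Binary Vectors

We keep the notation of [1]. For $x\in\{0,1\}^n$, let $A_x=\{i\in[n]:x_i=1\}$ and let $\bar x$ be the bitwise negation of $x$. Concatenation is written $x\circ y$, and $x^k$ is $x$ repeated $k$ times. The vector $(x_{-i},b)$ is $x$ with its $i$-th entry replaced by $b$.

Let $\mathcal I$ be the set of intervals $[s,t]$ with rational endpoints $0\le s\le t\le 1$. The *interval of a pair* $x,y\in\{0,1\}^n$ is

$$I(x,y)=\left[\frac{|A_x\cap A_y|}{n},\ \frac{|A_x\cup A_y|}{n}\right].$$

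Every $[s,t]\in\mathcal I$ arises in this way. Indeed, if $n$ is a common denominator of $s$ and $t$, and $u_s\in\{0,1\}^n$ has ones in exactly its first $sn$ coordinates, then $I(u_s,u_t)=[s,t]$. Moreover, if $x,y\in\{0,1\}^n$ and $I(x,y)=[s,t]$, then

$$I(\bar x,\bar y)=[1-t,\,1-s],\qquad I\big(x\circ(1)^n,\,y\circ(1)^n\big)=\Big[\tfrac{1+s}{2},\,\tfrac{1+t}{2}\Big].\tag{1}$$

### 2.2 Dissimilarity Measures

A *dissimilarity measure* $f$ assigns a nonnegative real number to every pair $x,y\in\{0,1\}^n$, for every $n\in\mathbb N$. For a pair with interval $[s,t]$, the (normalized) *Hamming distance* and the *Jaccard distance* are

$$H(x,y)=\frac{|A_x\triangle A_y|}{n}=t-s,\qquad J(x,y)=\frac{|A_x\triangle A_y|}{|A_x\cup A_y|}=1-\frac st .$$

We call a pair *null* if both vectors consist only of zeros. The formula for $J$ applies to all other pairs.

## 3 Axiomatic Characterization of the Hamming Distance

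We first recall the axioms of [1]. Each condition on $f$ is required for all $n\in\mathbb N$ and all $x,y,z\in\{0,1\}^n$. The first four are the *invariance axioms*.

**Definition 3.1 (Anonymity).** $f(\pi(x),\pi(y))=f(x,y)$ for every permutation $\pi$ of the coordinates.

**Definition 3.2 (Scaling).** $f(x^k,y^k)=f(x,y)$ for every $k\in\mathbb N$.

**Definition 3.3 (Independent Symmetry).** $f((x_{-i},y_i),(y_{-i},x_i))=f(x,y)$ for every $i\in[n]$.

**Definition 3.4 (Zero-One Symmetry).** $f(\bar x,\bar y)=f(x,y)$.

The other three control the size of $f$.

**Definition 3.5 (Convergence).** $f(x\circ(1)^n,y\circ(1)^n)\le\frac12 f(x,y)$.

**Definition 3.6 (Triangle Inequality).** $f(x,z)\le f(x,y)+f(y,z)$.

**Definition 3.7 (Normalization).** $f((0),(1))=1$.

**Theorem 3.8** ([1])**.** *The Hamming distance satisfies Anonymity, Scaling, Independent Symmetry, Zero-One Symmetry, Convergence, Triangle Inequality, and Normalization, and it is the only dissimilarity measure that does.*

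The first three axioms let us work with intervals in place of vectors.

**Lemma 3.9.** *If $f$ satisfies Anonymity, Scaling, and Independent Symmetry, then there is a function $D\colon\mathcal I\to\mathbb R$ such that $f(x,y)=D(s,t)$ whenever $I(x,y)=[s,t]$.*

*Proof.* Take two pairs with the same interval. By Scaling, we may assume that they have the same length. They then have equally many common ones, disagreements, and common zeros. By Independent Symmetry, we may assume that at each disagreement the first vector has the zero. Now the pairs differ by a permutation of coordinates, so Anonymity gives them the same value. □

The next lemma is the core of both characterizations.

**Lemma 3.10.** *Suppose that $D\colon\mathcal I\to\mathbb R$ satisfies, for all rationals $0\le r\le s\le t\le1$,*

- **(D1)** $D(0,1)=1$,
- **(D2)** $D(r,t)\le D(r,s)+D(s,t)$,
- **(D3)** $D\big(\frac{1+s}2,\frac{1+t}2\big)\le\frac12D(s,t)$,
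- **(D4)** $D\big(\frac s2,\frac t2\big)\le\frac12D(s,t)$.

*Then $D(s,t)=t-s$ for every $[s,t]\in\mathcal I$.*

*Proof.* The length $t-s$ satisfies (D2)–(D4) with equality. Hence the excess $E(s,t)=D(s,t)-(t-s)$ also satisfies (D2)–(D4), and $E(0,1)=0$.

Fix $n$, and let $M$ be the maximum of $E$ over the intervals with endpoints in $\{0,\frac1n,\dots,1\}$. Suppose that $M>0$, and choose a maximizer $[s,t]$ with $t$ as small as possible. If $t\le\frac12$, then (D4) gives $E(2s,2t)\ge2M$. If $s\ge\frac12$, then (D3) gives $E(2s-1,2t-1)\ge2M$. Both contradict the definition of $M$, so $s<\frac12<t$. Therefore

$$M\le E\big(s,\tfrac12\big)+E\big(\tfrac12,t\big)\le\tfrac12E(2s,1)+\tfrac12E(0,2t-1).$$

Both values of $E$ on the right are at most $M$, so $[0,2t-1]$ is a maximizer too. The choice of $t$ gives $2t-1\ge t$, that is, $t=1$. But then $M=E(0,2t-1)=E(0,1)=0$, a contradiction.

As $n$ was arbitrary, $E\le0$ everywhere. Finally, for every $[s,t]\in\mathcal I$,

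$$0=E(0,1)\le E(0,s)+E(s,t)+E(t,1)\le E(s,t)\le 0.\qquad\square$$

*Proof of Theorem 3.8.* The operations in the invariance axioms preserve the fraction of disagreements, and the operation in Convergence halves it. Also, $H((0),(1))=1$ and $A_x\triangle A_z\subseteq(A_x\triangle A_y)\cup(A_y\triangle A_z)$. Thus $H$ satisfies all seven axioms.

Conversely, let $f$ satisfy the axioms, and take $D$ from Lemma 3.9. Normalization gives (D1), and Triangle Inequality for vectors $u_r,u_s,u_t$ of a common length gives (D2). By (1), Convergence gives (D3), and Zero-One Symmetry gives $D(s,t)=D(1-t,1-s)$. These two yield (D4):

$$D\big(\tfrac s2,\tfrac t2\big)=D\big(1-\tfrac t2,1-\tfrac s2\big)\le\tfrac12D(1-t,1-s)=\tfrac12D(s,t).$$

By Lemma 3.10, $D(s,t)=t-s$, which means that $f=H$. □

## 4 Axiomatic Characterization of the Jaccard Distance

For the Jaccard distance, Zero-One Symmetry is replaced by the requirement that common zeros be ignored.

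**Definition 4.1 (Add Zero).** $f(x\circ(0),y\circ(0))=f(x,y)$ for all $n\in\mathbb N$ and $x,y\in\{0,1\}^n$.

The following is Theorem 4.2 of [1]. We state explicitly what happens on null pairs, where the formula for $J$ is undefined.

**Theorem 4.2.** *Anonymity, Scaling, Independent Symmetry, Add Zero, Convergence, Triangle Inequality, and Normalization all hold for a dissimilarity measure $f$ if and only if $f=J$ on all non-null pairs and $f$ equals a constant $c\in[0,2]$ on the null pairs.*

*Proof.* Let $f$ satisfy the axioms, and take $D$ from Lemma 3.9. As before, Normalization and Convergence give (D1) and (D3). For rational $q\in[0,1]$, put $g(q)=D(1-q,1)$, so that

$$g(1)=1,\qquad g(q/2)\le g(q)/2.\tag{2}$$

By Anonymity and Add Zero, deleting the common zeros of a non-null pair $(x,y)$ does not change $f$. The resulting pair has interval $[1-J(x,y),1]$, so $f(x,y)=g(J(x,y))$.

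Let $p,q\ge0$ be rationals with $p+q\le1$ and common denominator $n$. Put $y=(1)^n$, and let $x,z\in\{0,1\}^n$ have their zeros on disjoint sets of $pn$ and $qn$ coordinates, respectively. No two of these vectors have a common zero, so $J(x,y)=p$, $J(y,z)=q$, and $J(x,z)=p+q$. Triangle Inequality gives

$$g(p+q)\le g(p)+g(q).\tag{3}$$

By (2) and (3), the function $[s,t]\mapsto g(t-s)$ satisfies (D1)–(D4). Lemma 3.10 yields $g(q)=q$, so $f=J$ on non-null pairs. By Scaling, all null pairs have the value $c=f((0),(0))$, and $c\le f((0),(1))+f((1),(0))=2$.

Conversely, let $f$ have the stated form. Normalization is clear. The operations in Anonymity, Scaling, Independent Symmetry, and Add Zero keep null pairs null and preserve $J$ on the other pairs. Appending $n$ common ones keeps $|A_x\triangle A_y|$ fixed and at least doubles $|A_x\cup A_y|$. This gives Convergence for non-null pairs, and for null pairs its left side is $0$.

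For Triangle Inequality, suppose first that $c=0$. We use the standard min-wise hashing argument [3, 5]. Order $[n]$ uniformly at random, and let $h(x)$ be the first element of $A_x$, with $h(x)=0$ if $A_x=\emptyset$. For a non-null pair, $h(x)\ne h(y)$ exactly when the first element of $A_x\cup A_y$ lies in $A_x\triangle A_y$. Hence $f(x,y)=\Pr[h(x)\ne h(y)]$ for every pair, and the union bound gives the inequality. Raising $c$ can only increase $f(x,y)+f(y,z)$, and it affects $f(x,z)$ only if $(x,z)$ is null. In that case the inequality reads $c\le2c$ or $c\le2$, and both hold. □

In particular, under the usual convention that $J=0$ on null pairs, $J$ satisfies all seven axioms. The axioms alone do not force this convention. It amounts to the single additional requirement $f((0),(0))=0$.

## 5 Related Work

The axioms and both characterizations are due to [1], and we know of no other proof of them. Our comparison is with the proof sketches in the main text of that manuscript, as its appendix was not available to us. Several elementary ingredients appear in those sketches: the reduction to counts behind Lemma 3.9, the representation $f=g(J)$, and the use of Triangle Inequality to obtain subadditivity. Our contribution is the interval formulation and the derivation of both theorems from Lemma 3.10.

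The Hamming sketch in [1] concludes from the four invariance axioms that $f$ is a function of $H$. However, Zero-One Symmetry only exchanges the numbers of common ones and common zeros. It does not allow replacing them by their sum.

**Example 5.1.** Let $f(x,y)=0$ if $x=y$, and otherwise let $f(x,y)=1+s(1-t)$, where $[s,t]=I(x,y)$. This measure satisfies the four invariance axioms and Normalization. Its values on distinct vectors lie in $[1,2]$, so it also satisfies Triangle Inequality. Yet

$$f((0,0,0),(1,0,0))=1\qquad\text{and}\qquad f((1,0,0),(1,1,0))=\tfrac{10}{9},$$

although both pairs are at Hamming distance $\frac13$.

A proof that passes through $f=g(H)$ therefore needs a further argument, involving Convergence, to reach that point. Lemma 3.10 avoids the issue by allowing $D$ to depend on the position of an interval as well as its length.

Taking a maximizer in a relation between a function and its half-scale copies is a classical device, best known as the Herglotz trick for the cotangent series [2]. Our proof of Lemma 3.10 adapts it to inequalities for intervals on a finite grid. General connections between subadditivity and homogeneity conditions such as (2) and (3) are studied by Burai and Száz [4].

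The triangle inequality for the Jaccard distance goes back to Marczewski and Steinhaus [8], and Kosub [7] lists its many proofs. The one used above is Charikar's [5], based on an identity of Broder [3]. Gerasimou [6] characterizes the Jaccard distance by a different set of three axioms, one of which prescribes the marginal effect of a disagreement.

## 6 Conclusions

Both characterizations follow from one fact about intervals. Halving and subadditivity prevent the value of any interval from exceeding its length. Since the whole of $[0,1]$ has value $1$, no value can fall below the length either. The two distinguishing axioms give two ways to reach this fact: Zero-One Symmetry reflects one halving condition into the other, while Add Zero reduces the measure to a function of one variable, for which the two conditions coincide.
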